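# Dimension-Free Prototype Learning: A Novikoff Theorem for Pruned Class-Wise *k*-Means and a Noise-Tolerant Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nearest-prototype classifiers in which each prototype is a weighted average of samples of its own class. The samples have $m$ labels and lie in the unit ball of a separable Hilbert space. Suppose that, apart from a fraction $\nu$ of outliers, any two samples with different labels differ by at least $\delta$ along one of $r$ unknown directions. We prove two results that do not depend on the dimension.

First, run optimal *k*-means on each class for $k=1,2,4,\dots$, and prune the centers by a minimum vertex cover. The training errors in excess of $\nu$ then sum to $O(\delta^{-2}\log(rm))$ over all rounds. With suitably scheduled parameters, this procedure is Bayes consistent for every distribution on the ball.

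Second, given $r$ and $\delta$, a randomized algorithm finds at most $N=(2rm/(\varepsilon\delta))^{O(1/\delta^2)}$ such prototypes with training error at most $(2-2/m)(1+\varepsilon)\nu$, in time polynomial in $N$ and the sample size. In particular, arbitrary Boolean functions of $r$ halfspaces are agnostically learnable, relative to their error at a fixed margin, in time polynomial in $r$ and $1/\varepsilon$.

For two classes without outliers, $\delta\le1/4$ and $r\ge\delta^{-3}$, both the sum and the exponent are optimal up to constant factors.

**Keywords:** adaptive prototype learning, cluster-based prototypes, consistency, *k*-means, margin

## 1 Introduction

Section 1.1 reviews what is known about prototype learning, and Section 1.2 states what we add to it.

### 1.1 Background

A prototype classifier stores labeled vectors and gives a test object the label of the nearest one. Instance-based methods, beginning with the condensed nearest neighbor rule (Hart, 1968), store selected samples. Cluster-based methods store weighted averages of samples. The standard example applies *k*-means to each class separately (Hastie et al., 2009, Section 13.2.1).

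Chang, Lin and Lu (2006) developed adaptive prototype learning (APL) algorithms of both kinds. In their experiments, averages were more accurate than samples, and the kernelized and soft versions with averages outperformed support vector machines (SVM) on average. Their theory does not reach these versions. It bounds the number of prototypes by a packing argument, exponential in the dimension, and it requires a positive distance between the classes. For the kernelized algorithm they prove only termination, because packing fails in infinite dimensions. For the soft algorithm they state no guarantee.

Linear classifiers are better understood. On the unit ball, a margin $\delta$ limits the perceptron to $O(1/\delta^2)$ mistakes in any dimension (Novikoff, 1962). A two-class hard-margin SVM is itself a classifier with two averaged prototypes (Bennett and Bredensteiner, 2000). It is natural to ask whether cluster-based learning has a comparable theory when the classes are non-convex and noisy.

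Existing results do not answer this question. The VC dimension of $N$ prototypes in $\mathbb R^d$ has order $dN\log N$ for $d\ge4$ (Anthony, 2026). Crammer et al. (2002) show that a few prototypes with a large margin generalize well in any dimension, but not that an algorithm finds them. Christiansen (2013) bounds the size of the condensed set by a margin in an auxiliary feature space that depends on the sample. The nets of Gottlieb et al. (2014b) have size exponential in the doubling dimension. Rules that label the cells of a partition by majority vote are universally consistent, both for clustering partitions of $\mathbb R^d$ (Lugosi and Nobel, 1996) and for Voronoi partitions of separable metric spaces (Hanneke et al., 2021; Györfi and Weiss, 2021). Their prototypes are not averages of a single class.

A related literature concerns intersections of $r$ halfspaces with margin $\delta$ (Arriaga and Vempala, 2006; Klivans and Servedio, 2008). Without noise, these can be learned in time polynomial in $r$ for fixed $\delta$ (Gottlieb et al., 2018; Goel and Klivans, 2019; Patel and Vempala, 2026). With arbitrary noise, the best bound we know is the quasi-polynomial $r^{\mathrm{poly}(\log r/(\varepsilon\delta))}$ of Chandrasekaran et al. (2024). Alman et al. (2026) learn general functions of halfspaces without noise or margin, in time that grows super-polynomially with the dimension.

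### 1.2 Our Contributions

We replace the distance between the classes by a separation along $r$ unknown directions. This condition covers linear separation and arbitrary functions of halfspaces with a margin. It is also necessary: if $N$ arbitrary prototypes classify the data with margin $\delta$, it holds with $r=N^2$ (Lemma 3).

Our first result is a Novikoff-type theorem for class-wise *k*-means followed by pruning (Theorem 8). The reason it holds is that a conflict between two classes shows how to improve the clustering, and the total possible improvement is bounded. The procedure need not know $r$, $\delta$ or the noise level. With scheduled parameters it is Bayes consistent for bounded data in every separable Hilbert space (Theorem 9), and its kernelized version is Bayes consistent for every distribution on $\mathbb R^d$ (Corollary 15). These theorems require nearly optimal clusterings and minimum vertex covers. We make no claim about arbitrary local optima, or about the APL algorithms of Chang et al. in their original form.

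Our second result needs no such optimization. For fixed $\delta$, a polynomial-time algorithm finds class averages whose number is independent of both the dimension and the sample size (Theorem 13). Without outliers, it absorbs every sample. For two classes, its test error is within $\varepsilon$ of the best margin error of any function of $r$ halfspaces (Corollary 14). This turns the quasi-polynomial bound above into a polynomial one and extends it from intersections to arbitrary functions. For noise-free intersections, the specialized algorithms can have a better dependence on $\delta$.

Several ingredients are borrowed. The telescoping sum in Theorem 8 is an energy-increment argument in the style of Frieze and Kannan (1999). Vertex covers were used to remove label noise by Gottlieb et al. (2014a). A count of the form $r^{O(1/\delta^2)}$ appears in the covering bound of Zhang (2002), where the directions are known and the centers are unconstrained. Other sources are credited where they are used.

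Section 2 sets out the definitions and a generalization bound, and Section 3 describes pruning. Sections 4 and 5 analyze the two algorithms, and Section 6 kernelizes them. Section 7 gives lower bounds, and Section 8 concludes.

## 2 Margin Theory of Multiclass Prototype Classification

Let $B$ be the closed unit ball of a separable real Hilbert space, and let $\Lambda=\{1,\dots,m\}$ with $m\ge2$. We are given $n$ samples in $B\times\Lambda$, and $l(x)$ denotes the label of $x$. Repeated points count as distinct samples. Labels that do not occur in the sample receive no prototypes. Two labeled objects are *homogeneous* if their labels agree, and *heterogeneous* otherwise. Throughout, $0<\delta\le1$. For data in a ball of radius $R$, replace $\delta$ by $\delta/R$.

**Definition 1** *A prototype with label $y$ is a* class average *if it lies in the convex hull $C_y$ of the $y$-samples. For $\gamma\ge0$, a sample $x$ is* $\gamma$-absorbed *by a set $P$ of prototypes if some homogeneous $p\in P$ satisfies*
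$$\|x-q\|^2>\|x-p\|^2+\gamma\quad\text{for every heterogeneous }q\in P .$$

An absorbed sample is classified correctly. For prototypes in $B$, the inequality implies $\|x-q\|-\|x-p\|>\gamma/4$, which is a strong absorption criterion of the kind used by Chang et al.

**Definition 2** *A* direction *is a vector of norm at most 1. A set $U$ of directions* $\delta$-separates *$x$ and $z$ if $|\langle x-z,u\rangle|\ge\delta$ for some $u\in U$. A subset of $B\times\Lambda$ is* $(r,\delta)$-separated *if one set of at most $r$ directions $\delta$-separates all of its heterogeneous pairs.*

For a sample, $b(r,\delta)$ is the least number of samples whose removal leaves an $(r,\delta)$-separated set. We call the removed samples *outliers*. For a distribution, $\nu(r,\delta)$ is the infimum of $\Pr\{(x,y)\notin A\}$ over $(r,\delta)$-separated Borel sets $A$.

**Lemma 3** *(a) Label points by any function of the sides of $r$ hyperplanes on which they lie. The points at distance at least $\delta/2$ from every hyperplane form an $(r,\delta)$-separated set. If the function is the indicator of an intersection of halfspaces, it suffices that the positive points be at distance at least $\delta$ from every hyperplane.*

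*(b) Fix $N$ arbitrary prototypes. The labeled points whose nearest heterogeneous prototype is at least $\delta$ farther away than their nearest homogeneous prototype form an $(N^2,\delta)$-separated set.*

*(c) If $K_1,\dots,K_m\subseteq B$ are disjoint and compact, then $\bigcup_yK_y\times\{y\}$ is $(r,\delta)$-separated for some $r$ and $\delta$.*

**Proof:** For (a), two heterogeneous points lie on opposite sides of some hyperplane, and its unit normal $\delta$-separates them.

For (b), let $x$ and $z$ be heterogeneous, with nearest homogeneous prototypes $p$ and $q$. The function $w\mapsto\|w-q\|-\|w-p\|$ is 2-Lipschitz and vanishes on the bisector of $p$ and $q$. It is at least $\delta$ at $x$ and at most $-\delta$ at $z$. Hence the unit normal of the bisector $\delta$-separates $x$ and $z$.

For (c), choose $\delta$ so that the sets are at least $2\delta$ apart. The vectors $(x-z)/\|x-z\|$, for heterogeneous $x$ and $z$, form a compact set. Cover it by finitely many balls of radius 1 centered at unit vectors. Unit vectors at distance at most 1 have inner product at least $1/2$, so the centers are the required directions. □

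Let $L(g)=\Pr\{g(x)\ne y\}$ be the testing error of a classifier $g$, and let $L^*$ be the Bayes risk. The next bound is of a standard type (cf. Crammer et al., 2002).

**Theorem 4** *Fix $N$, $\gamma>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$ over $n$ independent samples, every 1-NN classifier $g$ with at most $N$ prototypes in $B$ satisfies*
$$L(g)\le \hat L_\gamma(g)+\frac{17N}{\gamma\sqrt n}+\sqrt{\frac{N\ln m+\ln(1/\eta)}{2n}},$$
*where $\hat L_\gamma(g)$ is the fraction of samples that are not $\gamma$-absorbed.*

**Proof:** By repeating prototypes, we may assume there are exactly $N$. Fix their labels, and put $s_j(x)=\|p_j\|^2-2\langle x,p_j\rangle$. Define the margin of $(x,y)$ as
$$\mu=\min_{l(p_j)\ne y}s_j(x)-\min_{l(p_j)=y}s_j(x),$$
with $\min\emptyset=\infty$. The loss $\min\{1,(1-\mu/\gamma)_+\}$ equals 1 at misclassified points and 0 at $\gamma$-absorbed points. It is $(2/\gamma)$-Lipschitz in the vector $s=(s_1,\dots,s_N)$.

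For $c$-Lipschitz functions $\psi_i$ and independent random signs, Maurer (2016) proves
$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s(x_i))\le\sqrt2\,c\;\mathbb E\sup_s\sum_{i,j}\sigma_{ij}s_j(x_i).$$
Each $j$ contributes at most $3\sqrt n$ to the last expectation. The normalized Rademacher complexity of the losses is therefore at most $6\sqrt2N/(\gamma\sqrt n)$.

For losses in $[0,1]$, with probability at least $1-\eta'$, every expected loss exceeds its empirical value by at most twice this complexity plus $\sqrt{\ln(1/\eta')/(2n)}$ (Mohri et al., 2018, Theorem 3.3). Take $\eta'=\eta m^{-N}$ and a union bound over the labels. □

## 3 The Pruning Rule

Let $P$ be a finite set with at least one prototype for each label in the sample. For each sample $x$, fix a nearest homogeneous prototype $p(x)$, and put $F(x)=\|x-p(x)\|^2$.

**Definition 5** *Heterogeneous samples $x$ and $z$ are in* $\gamma$-conflict *if $\|x-p(z)\|^2\le F(x)+\gamma$, or if the same holds with $x$ and $z$ exchanged. A* cover *is a set $Z$ of samples that meets every conflicting pair. To* prune *$P$ by $Z$ is to keep only the prototypes $p(x)$ with $x\notin Z$.*

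A *fractional cover* assigns weights $c_x\in[0,1]$ to the samples so that $c_x+c_z\ge1$ on every conflicting pair. The factor in part (b) below is due to Hochbaum (1983).

**Lemma 6** *(a) After pruning by a cover $Z$, every sample outside $Z$ is $\gamma$-absorbed.*

*(b) In polynomial time one can find a cover whose size is at most $2-2/m$ times the least total weight of a fractional cover. For $m=2$, this is a minimum cover.*

**Proof:** For (a), let $x\notin Z$. Then $p(x)$ is kept. Every heterogeneous prototype that is kept equals $p(z)$ for some $z\notin Z$, and $x$ is not in conflict with $z$.

For (b), compute an optimal fractional cover by linear programming. Choose $y\in\Lambda$ and $\theta\in(0,1/2)$ uniformly at random. Let $Z$ contain the $y$-samples with $c_x\ge1-\theta$ and the other samples with $c_x\ge\theta$. A conflicting pair contains at most one $y$-sample, so $Z$ is a cover. Moreover,
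$$\Pr\{x\in Z\}=(1-1/m)\min\{1,2c_x\}+(2c_x-1)_+/m\le(2-2/m)c_x .$$
Only $O(mn)$ different sets can arise, and we take the smallest. □

Given a finite set $U$ of directions, let $V=\{0\}\cup\{\pm\delta u/2:u\in U\}$. The *defect* of a sample is
$$\Delta(x)=F(x)-\min_{q\in P,\;v\in V}\|x-q-v\|^2\ \ge 0. \tag{1}$$
The minimum is taken over prototypes of all labels. Both of our algorithms rest on the following inequality.

**Lemma 7** *If $x$ and $z$ are in $\gamma$-conflict and $U$ $\delta$-separates them, then $\Delta(x)+\Delta(z)\ge\delta^2/2-\gamma$.*

**Proof:** By symmetry, assume that $q=p(z)$ satisfies $\|x-q\|^2\le F(x)+\gamma$. Choose $v\in V$ with $\langle x-z,v\rangle\ge\delta^2/2$. Since $\|v\|\le\delta/2$,
$$
\begin{aligned}
\|x-q-v\|^2+\|z-q+v\|^2&=\|x-q\|^2+\|z-q\|^2-2\langle x-z,v\rangle+2\|v\|^2\\
&\le F(x)+F(z)+\gamma-\delta^2/2 .
\end{aligned}
$$
By (1), the left side is at least $F(x)-\Delta(x)+F(z)-\Delta(z)$. □

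## 4 The Class-Wise *k*-Means Rule

### 4.1 A Novikoff Theorem

The *cost* of a set of prototypes is $n^{-1}\sum_xF(x)$. Let $D_j$ be the least cost of a set with at most $2^j$ prototypes per label, placed anywhere. It is attained by solving *k*-means on each class with $k=2^j$. Fix $\gamma\ge0$. Round $j=0,1,2,\dots$ has three steps.

**K1** *Clustering*: Compute at most $2^j$ class averages for each label. Denote their cost by $D_j+\xi_j$, so that $\xi_j=0$ for an optimal clustering.

**K2** *Conflict Check*: Find a minimum cover $Z$ of the $\gamma$-conflicts, and put $e_j=|Z|/n$.

**K3** *Pruning*: Prune the prototypes by $Z$.

By Lemma 6(a), the training error of round $j$ is at most $e_j$.

**Theorem 8** *Let $\gamma\le\delta^2/4$, $b=b(r,\delta)$ and $t=\lceil\log_2((2r+1)m)\rceil$. For every $J\ge1$,*
$$\sum_{j=0}^{J-1}\Big(e_j-\frac bn\Big)_+\le\frac8{\delta^2}\Big(t+\sum_{j=0}^{J-1}\xi_j\Big).$$

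**Proof:** Let $U$ consist of the $r$ directions that separate the non-outliers, and let $P$ be the set computed in K1 of round $j$. By Lemma 7, a conflict between two non-outliers involves a sample whose defect is at least $\delta^2/8$. These samples and the outliers together form a cover. Hence
$$e_j\le\frac bn+\frac8{\delta^2}\cdot\frac1n\sum_x\Delta(x). \tag{2}$$

Now give every label all the points $q+v$, for $q\in P$ and $v\in V$. This set has at most $(2r+1)m2^j\le2^{j+t}$ prototypes per label. Its cost is $n^{-1}\sum_x(F(x)-\Delta(x))$, which must be at least $D_{j+t}$. Therefore
$$\frac1n\sum_x\Delta(x)\le D_j-D_{j+t}+\xi_j. \tag{3}$$
The sequence $D_j$ is non-negative and non-increasing, and $D_0\le1$ because the samples lie in $B$. Thus $\sum_j(D_j-D_{j+t})\le t$. Combining this with (2) and (3) proves the theorem. □

With optimal clusterings, at most $8t/(\varepsilon\delta^2)$ rounds have a training error above $b/n+\varepsilon$. Taking $\gamma=0$ gives a procedure with no parameters, for which this holds for all $r$ and $\delta$ at once.

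### 4.2 Consistency

Given $n$ samples, perform the rounds $j<J_n$ with $\gamma=\gamma_n>0$. Let $g_n$ be the classifier from a round with the least $e_j$.

**Theorem 9** *Suppose that $J_n\to\infty$, $\gamma_n\to0$ and $2^{J_n}/(\gamma_n\sqrt n)\to0$. Suppose also that the clustering errors $\xi_j$ are bounded by a sequence tending to zero with $n$. Then $L(g_n)\to L^*$ almost surely, for every distribution on $B\times\Lambda$.*

**Proof:** Let $g^*$ be a Bayes classifier, and let $\varepsilon>0$. Borel probability measures on $B$ are inner regular, so there are compact sets $K_y\subseteq\{g^*=y\}$ whose union has probability at least $1-\varepsilon$. By Lemma 3(c), the set $A=\bigcup_yK_y\times\{y\}$ is $(r,\delta)$-separated for some $r$ and $\delta$. Also, $\Pr\{(x,y)\notin A\}\le L^*+\varepsilon$.

The strong law of large numbers gives $\limsup b(r,\delta)/n\le L^*+\varepsilon$ almost surely. Eventually $\gamma_n\le\delta^2/4$, so Theorem 8 yields
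$$\limsup_n\min_{j<J_n}e_j\le L^*+\varepsilon .$$
Apply Theorem 4 with $N=m2^{J_n}$ and $\eta=n^{-2}$. By Lemma 6(a) and the Borel–Cantelli lemma, $\limsup L(g_n)\le L^*+\varepsilon$ almost surely. Finally, let $\varepsilon\to0$ along a sequence. □

For example, one may take $J_n=\lceil\frac14\log_2n\rceil$ and $\gamma_n=n^{-1/8}$.

## 5 Adaptive Prototype Learning Algorithms

Theorem 8 controls the average defect, and the number of prototypes it guarantees is exponential in $1/\varepsilon$. We now make every defect small. We first treat the directions as known, and then show how to find substitutes for them.

### 5.1 Known Directions

Shifting a prototype by $v\in V$ may take it out of its class hull, so we project it back. The projected point is a new prototype, whose shifts must be accounted for in turn. To close this process after boundedly many steps, we combine the anchored iteration of Halpern (1967) with the indexing by words used for iterated function systems (Hutchinson, 1981). The estimate (4) below adapts the argument of Sabach and Shtern (2017) for a single map.

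A *letter* is a pair $a=(y,v)$, where $y$ is a label in the sample and $v\in V$. Let $\pi_y$ be the nearest-point projection onto $C_y$, and define
$$S_a(p)=\pi_y(p+v).$$
Each $S_a$ is 1-Lipschitz and takes values in $B$. Fix an integer $\ell\ge1$, and put $\alpha_t=t/(t+2)$ and $\tau=1/(2\ell(\ell+1))$.

**G1** *Initiation*: Set $\tilde p_\emptyset=0$ for the empty word.

**G2** *Prototype Growth*: For $t=0,\dots,\ell-1$, each word $w$ of length $t$ and each letter $a=(y,v)$, compute a point $\tilde p_{wa}\in C_y$ within distance $\tau$ of $S_a(\alpha_t\tilde p_w)$.

**G3** *Output*: Let $P$ consist of the points $\tilde p_w$ with $|w|=\ell$, each labeled according to its last letter.

Step G2 can be carried out by the method of Frank and Wolfe (1956). To project a point $c$, start at any $y$-sample. At step $i=0,1,\dots$, move the current point $p$ a fraction $\theta=2/(i+2)$ of the way to a $y$-sample $x$ that minimizes $\langle p-c,x\rangle$. The gap $h=\|p-c\|^2-\|\pi_yc-c\|^2$ obeys $h_{i+1}\le(1-\theta)h_i+4\theta^2$, so $h_i\le16/(i+2)$ for $i\ge1$ by induction. Since $\|p-\pi_yc\|^2\le h$, it suffices to take $\lceil16/\tau^2\rceil$ steps.

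**Lemma 10** *For the set $P$ in G3, every sample satisfies $\Delta(x)\le20/(\ell+1)$.*

**Proof:** Define exact points by $p_\emptyset=0$ and $p_{wa}=S_a(\alpha_{|w|}p_w)$. By induction, $\|\tilde p_w-p_w\|\le|w|\tau$.

Let $w^-$ denote the word $w$ with its first letter deleted, and put $\omega_t=\max_{|w|=t}\|p_w-p_{w^-}\|$. We claim that
$$\omega_t\le\frac2{t+1}. \tag{4}$$
This holds for $t=1$. For $|w|=t\ge1$ we have $(wa)^-=w^-a$, and
$$\|p_{wa}-p_{w^-a}\|\le\|\alpha_tp_w-\alpha_{t-1}p_{w^-}\|\le\alpha_{t-1}\omega_t+(\alpha_t-\alpha_{t-1}).$$
Using $\alpha_{t-1}\le\alpha_t$ and the induction hypothesis, the right side is at most
$$\frac{2t}{(t+1)(t+2)}+\frac2{(t+1)(t+2)}=\frac2{t+2}.$$
This proves (4). Consequently, for $|w|=\ell$ and any letter $a$,
$$\|p_{w^-a}-S_a(p_w)\|\le\|\alpha_{\ell-1}p_{w^-}-p_w\|\le\omega_\ell+(1-\alpha_{\ell-1})\le\frac4{\ell+1}. \tag{5}$$

Now take a sample $x$, a prototype $q=\tilde p_w\in P$ and a shift $v\in V$. Put $a=(l(x),v)$. The word $w^-a$ has length $\ell$, so $p'=\tilde p_{w^-a}$ is a member of $P$ with label $l(x)$. By (5),
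$$\|p'-S_a(q)\|\le2\ell\tau+\frac4{\ell+1}=\frac5{\ell+1}.$$
The function $\|x-\cdot\|^2$ is 4-Lipschitz on $B$. Also, $\|x-S_a(q)\|\le\|x-q-v\|$, because $x\in C_{l(x)}$. Hence
$$F(x)\le\|x-p'\|^2\le\|x-q-v\|^2+\frac{20}{\ell+1}.$$
Minimizing over $q$ and $v$ completes the proof. □

**Theorem 11** *Let $\ell=\lceil160/\delta^2\rceil$. Steps G1–G3 produce at most $((2|U|+1)m)^\ell$ class averages, and no pair that is $\delta$-separated by $U$ is in $(\delta^2/4)$-conflict. In particular, for every sample there are at most $((2r+1)m)^\ell$ class averages that $(\delta^2/4)$-absorb all but $b(r,\delta)$ samples.*

**Proof:** There are at most $(2|U|+1)m$ letters. By Lemmas 7 and 10, a separated pair in conflict would give $\delta^2/4\le40/(\ell+1)$, which is false. For the last claim, let $U$ separate the non-outliers. The outliers then form a cover, and Lemma 6(a) applies. □

Together with Lemma 3(b), this is a representer theorem for prototypes. If $N$ arbitrary prototypes classify a sample with a fixed margin, then $(Nm)^{O(1)}$ class averages classify it with a smaller fixed margin, in every dimension.

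### 5.2 Unknown Directions

We search for directions by multiplicative weights (Freund and Schapire, 1997), concentrating on the heterogeneous pairs that are not yet separated. Candidate directions are means of small random samples, as in Inaba et al. (1994).

Let $\Gamma$ be the set of heterogeneous pairs $(x,z)$, each listed in one order. We may assume it is non-empty. The inputs are $r$, $\delta$, $\varepsilon\in(0,1]$, $\eta\in(0,1)$ and an integer $b\in[0,n]$. Put
$$\theta=\varepsilon/6,\qquad\kappa=6r/\delta,\qquad W=2+2\kappa,\qquad\beta=4\theta/W^2,$$
$$s=\lceil32/\delta^2\rceil,\qquad T=\lceil(W/\theta)^2\ln n\rceil,\qquad M=\lceil(8\kappa/\theta)^2\rceil .$$
The *score* of a direction $u$ on a pair is $\phi_{xz}(u)=(|\langle x-z,u\rangle|-\delta/2)_+$.

**H1** *Direction Search*: Start with the uniform distribution $\lambda_1$ on $\Gamma$. For $t=1,\dots,T$, do the following.

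- Let $O_t$ be a set of $b$ samples with the largest degrees. The degree of a sample is the total $\lambda_t$-weight of the pairs that contain it.
- Generate $\lceil2(2r/\theta)^s\ln(2T/\eta)\rceil$ independent candidates. For each, draw $s$ pairs independently from $\lambda_t$, average their differences $x-z$, and normalize the result if it is non-zero. Let $u_t$ be the candidate with the highest mean score under $\lambda_t$.
- Put $f_t(x,z)=|\{x,z\}\cap O_t|+\kappa\,\phi_{xz}(u_t)$, and let $\lambda_{t+1}$ be proportional to $\lambda_te^{-\beta f_t}$.

**H2** *Direction Reduction*: Draw $\lceil\log_2(2/\eta)\rceil$ independent lists, each of $M$ independent uniform picks from $u_1,\dots,u_T$. Keep a list $U$ that minimizes
$$\operatorname{dev}(U)=\max_{(x,z)\in\Gamma}\Big(\frac1T\sum_t\phi_{xz}(u_t)-\frac1M\sum_{u\in U}\phi_{xz}(u)\Big)_+ .$$

**H3** *Prototype Construction*: Run G1–G3 as in Theorem 11, with this $U$ and with $\delta/2$ in place of $\delta$.

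**H4** *Pruning*: Cover the $(\delta^2/16)$-conflicts using Lemma 6(b), and prune.

**Lemma 12** *Suppose that $b\ge b(r,\delta)$. With probability at least $1-\eta$, the heterogeneous pairs that $U$ does not $(\delta/2)$-separate have a fractional cover of total weight at most $(1+\varepsilon)b$.*

**Proof:** We first show that, with probability at least $1-\eta/2$,
$$\mathbb E_{\lambda_t}f_t\ge1-\theta\quad\text{for all }t. \tag{6}$$
Condition on the rounds before $t$, and let $\rho$ be the $\lambda_t$-weight of the pairs that contain no outlier. The degrees of the outliers sum to at least $1-\rho$, and so do the degrees of the samples in $O_t$. This gives (6) if $\rho<\theta$.

Suppose that $\rho\ge\theta$. For one of the $r$ separating directions or its negative, say $h$, the set $\Gamma_h$ of pairs with $\langle x-z,h\rangle\ge\delta$ has weight at least $\rho/(2r)$. Let $\bar a$ be the conditional mean of $x-z$ on $\Gamma_h$. Then $\|\bar a\|\ge\delta$.

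With probability at least $(\theta/(2r))^s$, all $s$ pairs of a candidate fall in $\Gamma_h$. Given this event, their average difference $\hat a$ satisfies $\mathbb E\|\hat a-\bar a\|^2\le4/s\le\delta^2/8$. By Markov's inequality, $\|\hat a-\bar a\|\le\|\bar a\|/2$ with conditional probability at least $1/2$. In that case the angle between $\hat a$ and $\bar a$ is at most $30^\circ$. The candidate $u=\hat a/\|\hat a\|$ then has mean score at least
$$\frac\rho{2r}\Big(\langle\bar a,u\rangle-\frac\delta2\Big)\ge\frac\rho{2r}\cdot\frac{\sqrt3-1}2\,\delta\ge\frac\rho\kappa .$$
The probability that no candidate achieves this is at most $\eta/(2T)$. If one does, then $\mathbb E_{\lambda_t}f_t\ge(1-\rho)+\rho=1$. This proves (6).

The functions $f_t$ take values in $[0,W]$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that, for every pair,
$$\sum_t\mathbb E_{\lambda_t}f_t-\sum_tf_t(x,z)\le\frac{\ln|\Gamma|}\beta+\frac{\beta TW^2}8 .$$
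Since $|\Gamma|\le n^2$, the right side is at most $\theta T$. Let $c_x$ be the fraction of rounds in which $x\in O_t$. Then $\sum_xc_x=b$, and (6) gives
$$c_x+c_z+\frac\kappa T\sum_t\phi_{xz}(u_t)\ge1-2\theta\quad\text{for all }(x,z)\in\Gamma. \tag{7}$$

Next, consider one random list $u'_1,\dots,u'_M$ in H2. The score is a 1-Lipschitz function of $\langle a,u\rangle$, where $a=x-z$ has norm at most 2, and it vanishes at $a=0$. Symmetrization and the contraction inequality (Mohri et al., 2018, Lemma 5.7) give
$$\mathbb E\operatorname{dev}\le\frac2M\,\mathbb E\sup_{\|a\|\le2}\sum_{i=1}^M\sigma_i\langle a,u'_i\rangle\le\frac4{\sqrt M}\le\frac\theta{2\kappa}.$$
Each list therefore has $\operatorname{dev}\le\theta/\kappa$ with probability at least $1/2$. The chosen list has this property with probability at least $1-\eta/2$.

If $U$ does not $(\delta/2)$-separate a pair, all its scores on that pair vanish. Then (7) yields $c_x+c_z\ge1-3\theta$. The weights $\min\{1,c_x/(1-3\theta)\}$ are thus a fractional cover, and their sum is at most $b/(1-\varepsilon/2)\le(1+\varepsilon)b$. □

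The complete algorithm performs H1–H4 for each $b=0,\dots,n$ and returns the result with the smallest cover. We measure time in operations on real numbers, given the inner products of the samples.

**Theorem 13** *There is an absolute constant $c$ with the following property. Let $N=(2rm/(\varepsilon\delta))^{c/\delta^2}$. The algorithm runs in time $N\cdot\mathrm{poly}(n,\ln(2/\eta))$ and returns at most $N$ class averages. With probability at least $1-\eta$, they $(\delta^2/16)$-absorb all but at most*
$$(2-2/m)(1+\varepsilon)\,b(r,\delta)$$
*samples. In particular, with this probability they absorb every sample of an $(r,\delta)$-separated set.*

**Proof:** Consider the run with $b=b(r,\delta)$. By Theorem 11, every conflict in H4 is a pair that $U$ does not $(\delta/2)$-separate. Lemmas 12 and 6(b) bound the size of the cover, and Lemma 6(a) gives the absorption.

Every run produces at most $((2M+1)m)^{\lceil640/\delta^2\rceil}$ prototypes, where $M=O((r/(\varepsilon\delta))^2)$. The number of candidates in H1, the number of words in H3 and the number of steps per projection are all at most $(2rm/(\varepsilon\delta))^{O(1/\delta^2)}\,\mathrm{poly}(n,\ln(2/\eta))$. Every vector is stored as a linear combination of the samples, so an inner product costs $O(n^2)$ operations. □

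**Corollary 14** *Given $r$, $\delta$, $\varepsilon$ and $\eta$, and independent samples from any distribution on $B\times\Lambda$, the algorithm can be used to find a 1-NN classifier $g$ based on class averages such that, with probability at least $1-\eta$,*
$$L(g)\le(2-2/m)\,\nu(r,\delta)+\varepsilon .$$
*The sample size and the running time are at most $(2rm/(\varepsilon\delta))^{O(1/\delta^2)}\,\mathrm{poly}(\ln(2/\eta))$.*

**Proof:** Put $\varepsilon'=\varepsilon/10$, and fix an $(r,\delta)$-separated set whose complement has probability at most $\nu(r,\delta)+\varepsilon'$. Apply Theorem 13 with $\varepsilon'$ and $\eta/3$. For a sample size of the stated form, each of the following holds with probability at least $1-\eta/3$:

- By Hoeffding's inequality, $b(r,\delta)/n\le\nu(r,\delta)+2\varepsilon'$.
- By Theorem 4 with $\gamma=\delta^2/16$, we have $L(g)\le\hat L_\gamma(g)+\varepsilon'$.

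Together with Theorem 13, these give $L(g)\le(2-2/m)\nu(r,\delta)+7\varepsilon'$. □

For two classes the leading factor is 1. By Lemma 3(a), the classifier then competes with every Boolean function of $r$ halfspaces, where that function is charged for its mistakes and for the points within $\delta/2$ of one of its hyperplanes.

## 6 Kernelized Prototype Learning Algorithms

Steps K1–K3 and H1–H4 involve only inner products of linear combinations of samples. They can therefore be applied to the images $\Phi(x)$ under the feature map of any kernel with $K(x,x)\le1$ and a separable feature space. All the preceding bounds hold unchanged, with separation measured in that space.

**Corollary 15** *Fix an RBF kernel of any bandwidth on $\mathbb R^d$. Under the conditions of Theorem 9 on $J_n$, $\gamma_n$ and $\xi_j$, the kernelized rule K1–K3 satisfies $L(g_n)\to L^*$ almost surely for every distribution on $\mathbb R^d\times\Lambda$.*

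**Proof:** The feature map is a continuous injection into the unit sphere of a separable Hilbert space. In the proof of Theorem 9, choose the compact sets $K_y$ in $\mathbb R^d$. Their images are disjoint and compact, and the rest of the proof is the same. □

## 7 Lower Bounds

We first compare class averages with samples as prototypes, and then with arbitrary prototypes and arbitrary learners.

### 7.1 Comparison with Instance-Based Prototypes

No bound like ours holds when the prototypes must be samples, even for $r=1$.

**Proposition 16** *For $\delta\le1/2$ and even $n$, there is a $(1,\delta)$-separated two-class sample of size $n$ on which any $N$ samples, used as prototypes with their own labels, make at least $n/2-N$ errors.*

**Proof:** Let $u_0,u_1,\dots$ be orthonormal. Class 1 consists of the points $\delta u_0+\sqrt{1-\delta^2}\,u_i$ for $1\le i\le n/2$. Class 2 consists of $n/2$ copies of the origin. If the origin is not a prototype, all of class 2 is misclassified. If it is, every unselected sample of class 1 is at squared distance 1 from it, and at squared distance $2(1-\delta^2)>1$ from the rest of its own class. □

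### 7.2 Comparison with Arbitrary Prototypes and Learners

**Theorem 17** *Let $m=2$, $\delta\le1/4$ and $r\ge\delta^{-3}$, and put $N_0=r^{1/(13\delta^2)}$.*

*(a) There is an $(r,\delta)$-separated sample on which every 1-NN classifier with at most $N_0$ arbitrary prototypes has training error above $1/4$. Ties are broken by a fixed order of the prototypes.*

*(b) Every learner that uses at most $N_0$ samples has expected testing error at least $3/8$ on some distribution with $\nu(r,\delta)=0$.*

**Proof:** Let $s=\lfloor1/\delta^2\rfloor$, so that $s\ge16$ and $s\le r^{2/3}$. Consider the vectors in $\mathbb R^r$ that have $s$ coordinates equal to $\delta$ and the others zero. They lie in $B$, and the coordinate directions $\delta$-separate any two of them. Hence every labeling of them is $(r,\delta)$-separated. Their number is
$$n=\binom rs\ge(r/s)^s\ge r^{s/3}.$$
It follows that $n\ge2^{32}$, $r\le n^{1/4}$ and $N_0\le r^{s/12}\le n^{1/4}$.

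A classifier with $N=\lfloor n^{1/4}\rfloor$ prototypes is determined by their labels and by at most $N^2/2$ halfspaces, one for each pair of prototypes. By Sauer's lemma, halfspaces cut out at most $(n+1)^{r+1}$ subsets of the $n$ points. The logarithm of the number of labelings that such classifiers produce is therefore at most
$$N\ln2+\tfrac12(r+1)N^2\ln(n+1)\le n^{1/4}+n^{3/4}\ln(n+1)<n/8 .$$
By Hoeffding's inequality, a random labeling is within Hamming distance $n/4$ of a fixed labeling with probability at most $e^{-n/8}$. A union bound proves (a).

For (b), take the uniform distribution on these points, with a random labeling. Since $N_0\le n/4$, the test point is unseen with probability at least $3/4$, and the learner then errs with probability $1/2$. □

On the sample in (a), at least $\lfloor\log_2r/(13\delta^2)\rfloor$ rounds of K1–K3 have $e_j>1/4$. Theorem 8 is thus tight up to a constant factor in this range of parameters. In the same range, Theorem 13 with $\varepsilon=1$ uses $r^{O(1/\delta^2)}$ prototypes. Its exponent can be improved by at most a constant factor, even if the prototypes are unrestricted and time is unlimited.

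## 8 Conclusion

Prototypes that are averages of their own class admit a margin theory free of the dimension, whereas prototypes that are samples do not. Class-wise *k*-means with pruning satisfies a Novikoff-type bound and is Bayes consistent, provided the clusterings are nearly optimal and the covers are minimum. For a fixed margin, an adaptive algorithm finds class averages in polynomial time and tolerates arbitrary label noise.

The constants in our exponents are large, and we have not tested the algorithms on data. We do not know whether the factor $2-2/m$ in Theorem 13 can be reduced to 1 for $m\ge3$ within the same running time.
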